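# On observability of Rényi's entropy for typical distributions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jizba and Arimitsu showed that Rényi's entropy of order $\alpha\neq1$ obeys Lesche's observability condition once both distributions are restricted to a suitable set, whose Bhattacharyya measure tends to one as the number $n$ of microstates grows. We give a short elementary proof. Lévy's isoperimetric lemma is replaced by Jensen's and Markov's inequalities, applied to the probability mass above a threshold. The excluded set has measure at most $e^{-n/11}$ for $0<\alpha<1$, and at most $3e^{-n^\gamma}$ for $\alpha>1$ and any fixed $0<\gamma<1/\alpha$. On the remaining distributions the entropy divided by $\ln n$ is Hölder continuous, with explicit constants independent of $n$.

## I. Introduction

An entropy is computed from a probability distribution, and an experiment determines that distribution only approximately. It is therefore natural to demand that a small error in the distribution change the entropy by a small fraction of its range, however many microstates the system has. Lesche [1] made this demand precise. He proved that Shannon's entropy meets it and that Rényi entropies of order $\alpha\ne1$ do not. Abe [2] later verified it for the Tsallis entropy.

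Jizba and Arimitsu [3] answered that the failure is rare. Their main theorem says that Lesche's condition holds after one removes a set of distributions whose Bhattacharyya measure vanishes as $n\to\infty$. Their argument rests on Lévy's concentration lemma for the sphere, together with estimates of the mean and the Lipschitz constant of an $l_{2\alpha}$ norm.

The closest later work known to us is deterministic. Hanel and Thurner [4] proved Hölder continuity of escort averages under a lower bound on $n^{\alpha-1}\sum_ip_i^\alpha$ (for $\alpha<1$) or an upper bound on a higher norm (for $\alpha>1$). With Tsallis [5] they applied these estimates to Rényi's entropy of bounded densities. Neither paper estimates the measure of the admissible set. For $\alpha>1$ this could be done with the tail bound of Schechtman and Zinn [6] for $l_q$ norms on the sphere, but the work would then lie in their analysis of order statistics.

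Our aim is to prove the theorem of [3], with its rates, without any concentration theorem. The entropy need not be shown to concentrate around its mean. It suffices that little probability lie above the level $t/n$, and one three-line estimate of that mass serves both $\alpha>1$ and $\alpha<1$. For $\alpha>1$ the resulting Hölder exponent is twice that of [3].

The tools are classical. The mass above a threshold is used in the stability proofs of [1,2] and in the finite case of [3]. The Gaussian representation of the sphere is standard (see, e.g., [6]), and so is its combination with Jensen's inequality (see, e.g., [7]). Cutting a vector at a fixed height is the usual device of interpolation theory. What we add is the way these are put together.

Section II recalls Lesche's criterion, and Section III records two inequalities for Rényi entropies. Section IV treats discrete distributions. The main theorem is stated and proved in Section IV B, which uses only those two inequalities. Section V comments on continuous distributions and multifractals.

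## II. Lesche's criterion

Let $\mathbb P_n$, $n\ge2$, be the set of probability distributions $\mathcal P=(p_1,\dots,p_n)$. For a pair $\mathcal P,\mathcal Q\in\mathbb P_n$ we always write

$$\delta=\|\mathcal P-\mathcal Q\|_1=\sum_i|p_i-q_i|\le2 .$$

Consider an entropy $\mathcal I$ whose maximum on $\mathbb P_n$ is $\ln n$. It obeys *Lesche's condition on the sets* $G_n\subseteq\mathbb P_n$ if for every $\varepsilon>0$ there is a $\delta_\varepsilon>0$ such that, for all $n\geq 2$ and all $\mathcal P,\mathcal Q\in G_n$,

$$\delta\le\delta_\varepsilon\quad\Longrightarrow\quad\frac{|\mathcal I(\mathcal P)-\mathcal I(\mathcal Q)|}{\ln n}\le\varepsilon . \tag{1}$$

The essential point is that $\delta_\varepsilon$ does not depend on $n$. The criterion of [1] is the case $G_n=\mathbb P_n$.

## III. Rényi entropies

Throughout, $\alpha>0$ and $\alpha\neq1$. Rényi's entropy is

$$\mathcal I_\alpha(\mathcal P)=\frac1{1-\alpha}\ln\sum_ip_i^\alpha .$$

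Its maximum is $\ln n$, and the base of the logarithm cancels in (1). Both estimates below use $|\ln a-\ln b|\le|a-b|/\min(a,b)$.

For $\alpha>1$ we have $\mathcal I_\alpha(\mathcal P)=\frac{\alpha}{1-\alpha}\ln\|\mathcal P\|_\alpha$, and $\|\mathcal P\|_\alpha\ge n^{1/\alpha-1}$ by Hölder's inequality. The triangle inequality then gives

$$|\mathcal I_\alpha(\mathcal P)-\mathcal I_\alpha(\mathcal Q)|\le\frac{\alpha}{\alpha-1}\,n^{1-1/\alpha}\,\|\mathcal P-\mathcal Q\|_\alpha . \tag{2}$$

For $\alpha<1$, subadditivity and concavity of $x^\alpha$ give $\sum_i|p_i^\alpha-q_i^\alpha|\le\sum_i|p_i-q_i|^\alpha\le n^{1-\alpha}\delta^\alpha$. Hence, much as in [4,5],

$$|\mathcal I_\alpha(\mathcal P)-\mathcal I_\alpha(\mathcal Q)|\le\frac{1}{1-\alpha}\;\frac{n^{1-\alpha}\,\delta^\alpha}{\min\left(\sum_ip_i^\alpha,\ \sum_iq_i^\alpha\right)} . \tag{3}$$

## IV. Observability of Rényi entropies: discrete distributions

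### A. Finite case and coarse graining

The right side of (2) is at most $\frac{\alpha}{\alpha-1}n^{1-1/\alpha}\delta$. That of (3) is at most $\frac1{1-\alpha}n^{1-\alpha}\delta^\alpha$, because $\sum_ip_i^\alpha\ge1$ for $\alpha<1$. So (1) holds for all pairs as long as $n$ stays bounded. Merging microstates does not increase $\delta$, so the same is true after coarse graining into a fixed number of cells.

It also follows that *Lesche's condition holds on any sets $G_n$ over which $\mathcal I_\alpha$ varies by at most a constant $C$ independent of $n$.* Indeed, (1) is automatic when $\ln n\ge C/\varepsilon$, and only finitely many $n$ remain.

### B. The region of instability

The map $\mathcal P\mapsto(\sqrt{p_1},\dots,\sqrt{p_n})$ identifies $\mathbb P_n$ with the positive orthant of the unit sphere. The Bhattacharyya measure $\mu_B$ is the normalized surface measure on this orthant. With $x_+=\max(x,0)$, define the mass above the level $t/n$ by

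$$\mathcal A_t(\mathcal P)=\sum_i\left(p_i-\frac tn\right)_+ .$$

We shall prove the theorem of [3] in the following explicit form.

**Theorem.** *Let $n\ge2$.*

*(a) Let $\alpha>1$ and $0<\gamma<1/\alpha$, and put $\theta=(1/\alpha-\gamma)/(1-\gamma)$. The set $G_n=\{\mathcal A_{8\ln n}\le4n^{\gamma-1}\}$ has $\mu_B(G_n)\ge1-3e^{-n^\gamma}$, and for all $\mathcal P,\mathcal Q\in G_n$*

$$\frac{|\mathcal I_\alpha(\mathcal P)-\mathcal I_\alpha(\mathcal Q)|}{\ln n}\le\frac{28\,\alpha}{\alpha-1}\,\delta^{\theta}. \tag{4}$$

*(b) Let $0<\alpha<1$. The set $G_n=\{\mathcal A_{16}\le1/2\}$ has $\mu_B(G_n)\ge1-e^{-n/11}$, and for all $\mathcal P,\mathcal Q\in G_n$*

$$|\mathcal I_\alpha(\mathcal P)-\mathcal I_\alpha(\mathcal Q)|\le\frac{32}{1-\alpha}\,\delta^{\alpha}. \tag{5}$$

*In both cases $\mathcal I_\alpha$ obeys Lesche's condition on the sets $G_n$, and $\mu_B(G_n)\to1$.*

We begin with the estimate common to both cases. Let $Z_1,\dots,Z_n$ be independent standard Gaussian variables, and put

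$$X_i=Z_i^2,\qquad S=\sum_iX_i,\qquad p_i=X_i/S .$$

The Gaussian density depends only on the radius, so the direction $Z/\sqrt S$ is uniform on the sphere and independent of $S$. Thus $\mathcal P$ has law $\mu_B$, and

$$E[X_i\mid\mathcal P]=p_i\,E[S]=np_i .$$

The function $x\mapsto\exp\big(\frac14\sum_i(x_i-t)_+\big)$ is convex. Jensen's inequality, applied conditionally on $\mathcal P$, therefore gives

$$\begin{aligned}
E\,e^{n\mathcal A_t(\mathcal P)/4}&\le E\,e^{\sum_i(X_i-t)_+/4}=\left(E\,e^{(X_1-t)_+/4}\right)^n\\
&\le\left(1+\sqrt2\,e^{-t/4}\right)^n\le\exp\left(\sqrt2\,n\,e^{-t/4}\right).
\end{aligned}$$

In the second line we used $e^{y_+}\le1+e^y$ and $E\,e^{Z_1^2/4}=\sqrt2$. By Markov's inequality, for all $t,s>0$,

$$\mu_B(\mathcal A_t>s)\le\exp\left(\sqrt2\,n\,e^{-t/4}-\frac{ns}4\right). \tag{6}$$

#### 1. The case $\alpha>1$

Take $t=8\ln n$ and $s=4n^{\gamma-1}$. The right side of (6) is $e^{\sqrt2/n-n^\gamma}\le3e^{-n^\gamma}$, which is the asserted bound on the measure.

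Now let $\mathcal P,\mathcal Q\in G_n$. Cut their difference at the height $t/n$:

$$|p_i-q_i|=u_i+v_i,\qquad u_i=\min\left(|p_i-q_i|,\frac tn\right),\qquad v_i=\left(|p_i-q_i|-\frac tn\right)_+ .$$

For the lower part, $\sum_iu_i^\alpha\le(t/n)^{\alpha-1}\delta$. Since $t>1$, this gives

$$\|u\|_\alpha\le t\,n^{1/\alpha-1}\,\delta^{1/\alpha}.$$

For the upper part, $|p_i-q_i|\le\max(p_i,q_i)$ implies $\|v\|_1\le\mathcal A_t(\mathcal P)+\mathcal A_t(\mathcal Q)\le8n^{\gamma-1}$. Also $\|v\|_1\le\delta$. The exponent $\theta$ satisfies $0<\theta<1/\alpha$ and $(1-\gamma)(1-\theta)=1-1/\alpha$, so

$$\|v\|_\alpha\le\|v\|_1\le\delta^\theta\left(8n^{\gamma-1}\right)^{1-\theta}\le8\,n^{1/\alpha-1}\,\delta^\theta .$$

When the two bounds are inserted in (2), the powers of $n$ cancel:

$$|\mathcal I_\alpha(\mathcal P)-\mathcal I_\alpha(\mathcal Q)|\le\frac{\alpha}{\alpha-1}\left(8\,\delta^{1/\alpha}\ln n+8\,\delta^\theta\right).$$

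Here $\delta^{1/\alpha}\le2\delta^\theta$ because $\delta\le2$, and $8\le12\ln n$ because $n\ge2$. This proves (4). Condition (1) follows with

$$\delta_\varepsilon=\left(\frac{(\alpha-1)\,\varepsilon}{28\,\alpha}\right)^{1/\theta}.$$

#### 2. The case $0<\alpha<1$

Take $t=16$ and $s=1/2$. Since $\frac18-\sqrt2\,e^{-4}>\frac1{11}$, the right side of (6) is at most $e^{-n/11}$.

For $\mathcal P\in G_n$ put $m_i=\min(p_i,16/n)$. Then $\sum_im_i=1-\mathcal A_{16}(\mathcal P)\ge1/2$, and so

$$\sum_ip_i^\alpha\ \ge\ \sum_im_i^\alpha\ \ge\ \left(\frac{16}n\right)^{\alpha-1}\sum_im_i\ \ge\ \frac{n^{1-\alpha}}{32}.$$

Inserting this in (3) gives (5). Condition (1) follows with

$$\delta_\varepsilon=\left(\frac{(1-\alpha)\,\varepsilon\ln2}{32}\right)^{1/\alpha}.$$

The theorem is proved. ∎

### C. Comparison with the original estimates

We now check that nothing in the original theorem has been lost. These remarks are not needed for the proof above.

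*The admissible sets.* In [3] they consist of distributions for which $(\sum_ip_i^\alpha)^{1/(2\alpha)}$ is close to its mean, and in particular within a fixed factor of it. On such sets $\mathcal I_\alpha$ varies by a bounded amount. By Section IV A, Lesche's condition holds on them too.

*The rates for $\alpha>1$.* For a parameter $1<r<\alpha/(\alpha-1)$, called $p$ there, Ref. [3] obtains the Hölder exponent $(r-1)/(2r)$ outside a set of measure at most $4\exp(-c\,n^{1-r(\alpha-1)/\alpha})$. The substitution $\gamma=1-r(\alpha-1)/\alpha$ gives exactly our range of $\gamma$, with $\theta=(r-1)/r$. The decay rate is thus the same and the Hölder exponent is doubled. Any constant $c\ge1$ can be matched by taking $s=4cn^{\gamma-1}$, which replaces $28$ by $28c$ in (4).

*The rates for $\alpha<1$.* Here Ref. [3] lets the admissible set depend on $\delta$. For $\eta$ proportional to $\sqrt\delta$, it bounds the entropy difference by a multiple of $\eta$ outside a set of measure at most $4e^{-c\eta^2n}$. When $\alpha\ge1/2$, part (b) gives this, up to constants, with one set for all $\delta$.

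When $\alpha<1/2$, the argument of [3] invokes the triangle inequality for $\|\cdot\|_{2\alpha}$, which is then not a norm. The $\delta$-dependent statement is nevertheless true, and can be read off from the identity

$$\sum_ip_i^\alpha=n^{1-\alpha}\,\frac{\frac1n\sum_iX_i^\alpha}{\left(\frac1n\sum_iX_i\right)^{\alpha}} . \tag{7}$$

Let $Y$ be either $X_1-1$ or $X_1^\alpha/E[X_1^\alpha]-1$. It has mean zero, and $E\,e^{\lambda Y}$ is finite near $\lambda=0$. By Taylor's theorem there is a $K=K(\alpha)$ such that $E\,e^{\lambda Y}\le e^{K\lambda^2}$ for $|\lambda|\le1/K$.

Let $0<\eta\le1/2$. Markov's inequality with $\lambda=\pm\eta/(2K)$ shows that both averages in (7) lie within factors $1\pm\eta$ of their means, except with probability at most $4e^{-\eta^2n/(4K)}$. Outside that event $(1-\alpha)\mathcal I_\alpha$ lies in a fixed interval of length at most $2\ln\frac{1+\eta}{1-\eta}\le5\eta$, as required.

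*The restriction on both distributions.* As in [3], both $\mathcal P$ and $\mathcal Q$ must be admissible. For $\alpha>1$ this cannot be dropped. Fix $0<a<1$ and $\mathcal P\in G_n$. Cutting $\mathcal P$ itself at the height $t/n$ gives $\|\mathcal P\|_\alpha\le(8\ln n+4)\,n^{1/\alpha-1}$, so $\mathcal I_\alpha(\mathcal P)/\ln n\to1$ uniformly on $G_n$. Yet $\mathcal Q=(1-a)\mathcal P+a(1,0,\dots,0)$ lies within distance $2a$ of $\mathcal P$, and $\mathcal I_\alpha(\mathcal Q)\le\frac{\alpha}{\alpha-1}\ln\frac1a$ for every $n$.

## V. Observability of Rényi entropies: continuous distributions and multifractals

Let $\mathcal P_n$ be obtained by integrating a density or a multifractal measure over a mesh of $n$ cells of size $l_n$. The systems considered in [3] obey

$$\mathcal I_\alpha(\mathcal P_n)=D(\alpha)\ln(1/l_n)+O(1),$$

where $D(\alpha)$ is the generalized dimension. Take any family of such systems with common $D(\alpha)$ and $l_n$, and assume that the $O(1)$ term is bounded uniformly over the family and over $n$. Then $\mathcal I_\alpha$ varies over the family by a bounded amount, and Lesche's condition holds by Section IV A. We claim no rate in this setting.

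## VI. Conclusions

Lesche's instability of Rényi's entropy disappears when both distributions are taken outside a set of vanishing Bhattacharyya measure. We have derived this from the single estimate (6). For $\alpha>1$ that estimate says that the peaks of a typical distribution carry very little mass. For $\alpha<1$ it says that at least half of the mass survives truncation at the level $16/n$. In both cases elementary inequalities then give a modulus of continuity independent of the number of microstates, with no isoperimetry and no computation of a mean norm on the sphere.
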